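# Jointly Sparse Blind Deconvolution at the Computational Threshold of $K/\sqrt N$ Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jointly sparse blind deconvolution seeks a filter of length $N$ and $L$ inputs with a common support of size $K$ from their circulant convolutions. The best published guarantee requires about $\kappa^8K^6N^3$ channels when $K^2\le N$, where $\kappa$ is the condition number of the filter. In this paper, we prove that $(1+K/\sqrt N)\,\mathrm{polylog}\,N$ channels suffice for exact recovery in polynomial time, for every invertible filter and almost every support with $K\le N/2$. The main step estimates the population covariance in operator norm from far fewer channels than its rank. The algorithm tolerates white background noise. In the noisy model we prove a lower bound for low-degree polynomials with the same dependence on $K$, $N$ and the signal-to-noise ratio. For independent supports the lower bound is squared, which quantifies the benefit of joint sparsity.

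## 1 Introduction

In passive radar, array calibration and microscopy, one unknown response acts on several signals that are active at the same few locations. Each additional signal costs an antenna, a snapshot or an exposure. The basic question is how many of them an efficient algorithm needs.

We study the model of Wang, Guo, Yang, Chen and Shi [1]:
$$y_l=g\circledast x_l=\mathcal C(g)x_l,\qquad l=1,\dots,L. \tag{1}$$
The circulant matrix $G=\mathcal C(g)\in\mathbb C^{N\times N}$ is invertible and otherwise arbitrary. The inputs are independent, with
$$x_l\sim\mathcal{CN}(0,\operatorname{diag}(v)),\qquad v=1_\Omega+\tau,\qquad \Omega\subset\mathbb Z_N,\quad|\Omega|=K,\quad 0\le\tau\le1. \tag{2}$$
The case $\tau=0$ is the noiseless model of [1]. A positive $\tau$ adds a white background to each input. For a filter with flat spectrum, this is white measurement noise. We write
$$\mathrm{snr}=\frac{K}{N\tau},\qquad \Lambda=1+\frac{N\tau}{K}.$$
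Our recovery guarantees also cover real Gaussian inputs, by passing to the channels $(y_{2l-1}+\mathrm iy_{2l})/\sqrt2$. The filter can be recovered only up to a scalar and a cyclic shift.

The support enters through its overlaps $r(d)=|\Omega\cap(\Omega+d)|$ and the two parameters
$$\gamma=1-\frac1K\max_{d\ne0}r(d),\qquad M=\frac1K\|1_\Omega\circledast r\|_\infty. \tag{3}$$
Thus $KM$ is the largest number of representations of an index as $a+b-c$ with $a,b,c\in\Omega$. The support is *non-uniform* in the sense of [1] exactly when $\gamma>0$.

### 1.1 Contributions

1. We give a polynomial-time algorithm for every invertible filter and every non-uniform support. From
$$L\gtrsim\Lambda^2\gamma^{-2}\big(\sqrt{\gamma M}+\log N\big)\log^4N$$
channels it recovers the support exactly. If $\tau=0$, it also recovers the filter and the inputs exactly (Theorem 2).

2. For all but an $O(1/N)$ fraction of the supports of each size $K\le N/2$, this requirement becomes
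$$L\gtrsim\Lambda^2\big(K/\sqrt N+\log N\big)\log^4N$$
(Corollary 1). In the noiseless regime $K^2\le N$ emphasized in [1], $O(\log^5N)$ channels suffice.

3. For $\sqrt N\le K\le N/2$ and $K/N\le\mathrm{snr}\le1$, we show that $L_*=\mathrm{snr}^{-2}K/\sqrt N$ is the threshold in the low-degree model. Polynomially below $L_*$, low-degree polynomials cannot estimate any function of the filter. With independent supports they fail polynomially below $L_*^2$ (Theorem 3 and Corollary 2).

### 1.2 Relations to Prior Art

The closest work is [1]. It minimizes a smoothed $\ell_{2,1}$ objective on the sphere and proves approximate recovery from about $\kappa^8\max\{K^8N^2,K^6N^3\}$ noiseless channels, leaving noise as an open problem. It builds on methods for independent supports [4, 5, 6], whose guarantees also require polynomially many channels in $N$ and $\kappa$. We use the preconditioner of these papers, but no optimization landscape.

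Li, Lee and Bresler [2] proved identifiability for an aperiodic support when the input matrix has rank $K$, which requires $L\ge K$. For calibration with a Gaussian sensing matrix in place of the Fourier matrix, they proved convergence from a good initial point with about $\sqrt K$ snapshots [3]. Methods for uncalibrated uniform arrays [7, 8] exploit the structure of the population covariance and substitute the sample covariance for it. We know of no published polynomial-time guarantee for (1)–(2), with an arbitrary filter and unknown support, when $L<K$.

Several of our tools have precedents. Spectral methods built from contractions of moment tensors appear in [9, 10], and power iteration with a fresh batch at each step appears in [11]. We average matrices by Minsker's version of Catoni's estimator [12]. Solving a linear system once the support is known goes back at least to [13]. The lower bound follows the Jensen and cumulant approach of Schramm and Wein [14], and uses the standard device of bounding cumulants through a zero-free region, as in [16]. The new ingredients are the iteration (6), its second-moment analysis, and the counting argument in Lemma 9.

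### 1.3 Notations and Organization

Indices lie in $\mathbb Z_N$ with $N\ge2$, and $\mathcal C(x)(i,j)=x_{i-j}$. The symbol $\circledast$ denotes convolution on $\mathbb Z_N$ or $\mathbb Z_N^2$. The DFT is $\hat x_k=\sum_nx_ne^{-2\pi\mathrm ikn/N}$. We write $X^*$ for the conjugate transpose, $\|X\|$ for the operator norm, and $\delta_a$ for the indicator of $a=0$. The shift $S$ satisfies $Se_i=e_{i+1}$, and $X^{[n]}=S^nXS^{-n}$ has entries $X(i-n,j-n)$. We set $P=\operatorname{diag}(1_\Omega)$. Orthogonality of random variables is meant in $L^2$, and $C_0$ denotes a sufficiently large absolute constant.

Section 2 collects preliminary facts. Section 3 constructs the covariance estimator, Section 4 gives the algorithm, and Section 5 proves the lower bound. Section 6 concludes. Three longer proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Properties of the Support

Let $r_v(d)=\sum_nv_nv_{n+d}$. Note that $\|v\|_1=\Lambda K$ and $\|v\|_\infty\le2$.

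**Lemma 1.** *We have $K^2/N\le M\le\min\{K,\,1+\max_{d\neq0}r(d)\}$, and*
$$\|r_v\|_1=\Lambda^2K^2,\qquad\|v\circledast r_v\|_\infty\le\Lambda^3KM,\qquad\|r_v\|_2^2\le\Lambda^4K^2M.$$

*Proof.* The function $1_\Omega\circledast r$ has average $K^3/N$. Each of its values is a sum of $r$ over $K$ distinct arguments. This gives the bounds on $M$, and the first identity is immediate.

Since $v-1_\Omega$ is constant, so is $v\circledast r_v-1_\Omega\circledast r$. Summing over all indices shows that this constant is $(\Lambda^3-1)K^3/N\le(\Lambda^3-1)KM$. Finally, $\|r_v\|_2^2=\sum_nv_n(v\circledast r_v)_n\le\Lambda K\cdot\Lambda^3KM$. $\square$

**Lemma 2.** *Let $\Omega$ be uniformly random among the sets of size $K$, where $1\le K\le N/2$. With probability $1-O(1/N)$,*
$$\gamma\ge1/4\qquad\text{and}\qquad M\le1+8K^2/N+6\log N.$$

*Proof.* We apply a Chernoff bound to each $r(d)$. The details are in Section A. $\square$

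### 2.2 Averaging of Heavy-Tailed Matrices

Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, applied to Hermitian matrices through their eigenvalues.

**Lemma 3** ([12, Theorem 3.1]). *Let $X_1,\dots,X_m$ be i.i.d. Hermitian $N\times N$ matrices with $\|\mathbb EX_1^2\|\le s$. For every $\theta>0$,*
$$\mathbb P\Big[\Big\|\frac{s}{m\theta}\sum_{j=1}^m\psi\Big(\frac{\theta}{s}X_j\Big)-\mathbb EX_1\Big\|\ge\theta\Big]\le2N\exp\Big(-\frac{m\theta^2}{2s}\Big).$$

It is therefore enough to find an unbiased estimator with a bounded matrix second moment.

## 3 Covariance Estimation from Few Channels

In Sections 3 and 4, $\Omega$ is a fixed non-uniform support. The values $K$ and $\tau$ are known. All statements remain valid if $\gamma$ is replaced by a positive lower bound and $M$ by an upper bound.

### 3.1 The Shift-Averaging Iteration

The population covariance is $G\operatorname{diag}(v)G^*$. When $L<K$, the sample covariance has too small a rank to approximate it. Consider, however, the map
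$$H\mapsto\frac1K\sum_nP^{[n]}HP^{[n]}. \tag{4}$$
It multiplies $H(i,j)$ by $r(i-j)/K$. It fixes diagonal matrices and multiplies every other entry by at most $1-\gamma$. We iterate (4), replacing each occurrence of $P$ by an independent unbiased estimate.

Set
$$p=\lceil2\gamma^{-1}\log N\rceil,\qquad\ell=\big\lceil100\Lambda^2\max\{p,\sqrt{M/\gamma}\}\big\rceil.$$
From two disjoint batches $\mathcal I,\mathcal I'$ of $\ell$ channels each, form
$$A=\frac1\ell\sum_{l\in\mathcal I}y_ly_l^*,\qquad W=(\ell-1)\Lambda K\Big[\sum_{l\in\mathcal I'}\mathcal C(y_l)^*\mathcal C(y_l)\Big]^{-1},\qquad B=AW-\tau I. \tag{5}$$
Let $H_0$ be a copy of $A$, and let $B_t,D_t$ for $1\le t\le p$ be copies of $B$, all computed from disjoint batches. Define
$$H_t=\frac1K\sum_nB_t^{[n]}\,H_{t-1}\,\big(D_t^{[n]}\big)^*,\qquad t=1,\dots,p. \tag{6}$$
The matrix $H_p$ uses $(4p+1)\ell$ channels. We analyze it first for the unit impulse filter and then for a general filter.

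### 3.2 Moments in the Special Case

Suppose $G=I$, and let $\Theta=\operatorname{diag}(e^{2\pi\mathrm in/N})$. Replacing every $x_l$ by $\Theta x_l$ preserves the law of the data. Moreover, $\mathcal C(\Theta x)=\Theta\,\mathcal C(x)\Theta^*$, and conjugation by $\Theta$ commutes with conjugation by $S$. Hence each $X\in\{W,B,H_t\}$ has the same law as $\Theta X\Theta^*$. It follows that
$$\mathbb E\,X(i,j)\overline{X(i',j')}=0\qquad\text{whenever }i-j\ne i'-j'. \tag{7}$$

**Lemma 4.** *Write $W(i,j)=w_{i-j}$ and $Z=(A-\operatorname{diag}(v))W$. Then*
$$B(i,i-a)=\delta_a1_\Omega(i)+v_i(w_a-\delta_a)+Z(i,i-a). \tag{8}$$
*The variables $1$, $w_a-\delta_a$ and $Z(i,j)$, over all $a,i,j$, are pairwise orthogonal. The function $\nu_a=\mathbb E|w_a-\delta_a|^2$ is even, and $\|\nu\|_1=1/(\ell-2)$. With $\omega=\delta+\nu$ and $u=\omega\circledast v$,*
$$\mathbb E|Z(i,j)|^2=v_iu_j/\ell.$$

*Proof.* Identity (8) follows from (5). Each eigenvalue of the Hermitian circulant $W$ has the form $(\ell-1)/\Gamma$ with $\Gamma\sim\mathrm{Gamma}(\ell,1)$. It has mean $1$ and variance $1/(\ell-2)$. Hence $\mathbb Ew_a=\delta_a$, and Parseval's identity gives $\|\nu\|_1$. Evenness follows from $w_{-a}=\overline{w_a}$. By (7), $\mathbb Ew_a\overline{w_b}=\omega_a\delta_{a-b}$.

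By Wick's formula, the entries of $E=A-\operatorname{diag}(v)$ are centered and pairwise orthogonal, with $\mathbb E|E(i,j)|^2=v_iv_j/\ell$. Since $E$ and $W$ are independent, the products $E(i,j)w_a$ are pairwise orthogonal. They are also orthogonal to $1$ and to every $w_b$. The remaining claims follow from $Z(i,j)=\sum_aE(i,j+a)w_a$. $\square$

Let $V_t(i,j)=\mathbb E|H_t(i,j)|^2$, $q=\omega\circledast r_v$ and $\rho=\Lambda^2/\ell$. These entrywise second moments satisfy a closed recursion.

**Lemma 5.** *There is a function $J\ge0$ on $\mathbb Z_N^2$ with $\|J\|_1\le11\rho$ such that*
$$V_{t+1}(i,j)\le\frac{r(i-j)^2}{K^2}V_t(i,j)+(J\circledast V_t)(i,j)+\sum_n\mu_t(n)\,v_{i-n}v_{j-n}, \tag{9}$$
*where*
$$\mu_t(n)=\frac1{K^2\ell^2}\sum_{i,j}u_{i-n}u_{j-n}V_t(i,j).$$

*Proof.* Fix $i,j$, and write $B=B_{t+1}$, $D=D_{t+1}$. Then $H_{t+1}(i,j)=\sum_{a,b}T_{ab}H_t(i-a,j-b)$, where
$$T_{ab}=\frac1K\sum_nB(i-n,i-n-a)\,\overline{D(j-n,j-n-b)}.$$
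The $T_{ab}$ are independent of $H_t$. They are pairwise orthogonal by (7) and the independence of $B$ and $D$. Thus
$$V_{t+1}(i,j)=\sum_{a,b}\mathbb E|T_{ab}|^2\,V_t(i-a,j-b).$$
Expanding $B$ and $D$ by (8) splits $T_{ab}$ into nine orthogonal terms. Put $\lambda=q/(K^2\ell)$, and note that $q(a)=\sum_nv_nu_{n-a}$. By Lemma 4, $v\le2$ and $r_v\le2\Lambda K$, their second moments are bounded as follows.

| Parts of (8) used in $B$ and $D$ | Bound on the second moment |
|---|---|
| first, first | $\delta_a\delta_b\,r(i-j)^2/K^2$ |
| second, first | $4\nu_a\delta_b$ |
| third, first | $\lambda_a\delta_b$ |
| third, second | $4\lambda_a\nu_b$ |
| second, second | $4\Lambda^2\nu_a\nu_b$ |
| third, third | $(K\ell)^{-2}\sum_nv_{i-n}v_{j-n}u_{i-n-a}u_{j-n-b}$ |

The other three terms are obtained by exchanging $a$ and $b$ in rows two to four. The first and last rows give the first and last terms of (9). Let $J(a,b)$ be the sum of the remaining seven bounds. Since $\ell\ge100$ and $\|\lambda\|_1=\|\omega\|_1\rho$,
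$$\|J\|_1=8\|\nu\|_1+2\|\lambda\|_1+8\|\lambda\|_1\|\nu\|_1+4\Lambda^2\|\nu\|_1^2\le11\rho.\qquad\square$$

The last term of (9) carries the factor $\ell^{-2}$. This is why batches of size about $\sqrt M$ are enough.

**Proposition 1.** *If $G=I$, then*
$$\mathbb EH_p=\operatorname{diag}(v),\qquad\|\mathbb EH_pH_p^*\|\le10,\qquad\|\mathbb EH_p^*H_p\|\le10.$$

*Proof.* We dominate $V_t$ by a nonnegative combination of translates of two fixed arrays. The recursion (9) preserves such a bound, and reduces to three scalar inequalities. The details are in Section B. $\square$

By comparison, the initial matrix satisfies $\|\mathbb EH_0H_0^*\|\ge K/\ell$. The iteration removes this large variance without introducing bias.

### 3.3 Estimation in the General Case

Let $G$ be any invertible circulant, and let $U=G(G^*G)^{-1/2}$, a unitary circulant. Fix $0<\theta\le1/10$ and put $m=\lceil500\theta^{-2}\log N\rceil$. Compute $m$ independent copies $H^{(1)},\dots,H^{(m)}$ of $H_p$. From $m$ further channels, compute $W_0$ as in (5) with $m$ in place of $\ell$. Set $R=W_0^{1/2}$ and
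$$\widehat P=\frac{20}{m\theta}\sum_{j=1}^m\psi\Big(\frac\theta{20}X_j\Big)-\tau I,\qquad X_j=\tfrac12R\big(H^{(j)}+H^{(j)*}\big)R. \tag{10}$$

**Theorem 1.** *With probability at least $1-N^{-10}$, we have $RG=UC$ for a positive definite circulant $C$ with $\|C^{\pm1}-I\|\le\theta$, and*
$$\|\widehat P-UPU^*\|\le6\theta.$$

*Proof.* Mark with a tilde the matrices computed from the $x_l$ instead of the $y_l$. Circulant matrices commute, so
$$A=G\tilde AG^*,\qquad W=(G^*G)^{-1}\tilde W,\qquad B=G\tilde BG^{-1}.$$
Induction in (6) gives $H_t=G\tilde H_tG^*$. Likewise, $RG=UC$ with $C=\tilde W_0^{1/2}$.

The eigenvalues of $C^{-2}$ have the form $\Gamma/(m-1)$ with $\Gamma\sim\mathrm{Gamma}(m,1)$. The Chernoff bound gives $\mathbb P[|\Gamma/m-1|>\theta/2]\le2e^{-m\theta^2/16}$. Hence $\|C^{\pm1}-I\|\le\theta$ with probability at least $1-2N^{-30}$.

Condition on such a $C$. The matrices $X_j=UC\,\frac12(\tilde H^{(j)}+\tilde H^{(j)*})\,CU^*$ are then i.i.d. For any matrix $H$ we have $(H+H^*)^2\preceq2(HH^*+H^*H)$. Proposition 1 therefore gives
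$$\|\mathbb EX_j^2\|\le10(1+\theta)^4\le20,\qquad\|\mathbb EX_j-U\operatorname{diag}(v)U^*\|\le2(2\theta+\theta^2)\le5\theta.$$
Lemma 3 with $s=20$ adds an error of at most $\theta$, except with probability $2N^{-11.5}$. $\square$

Theorem 1 recovers a $K$-dimensional signal subspace from a number of channels that can be polylogarithmic while $K$ is as large as $\sqrt N$. The filter cancels identically, so its condition number plays no role.

## 4 Algorithm

### 4.1 Shift Averaging with Spectral Halving

The projections $UP^{[n]}U^*$ commute, and the columns of $U$ are common eigenvectors. We isolate one column by repeatedly halving a common null space. For a Hermitian matrix $T$, let $\mathcal N(T)$ be the number of its eigenvalues below $1/2$.

> **Algorithm 1.**
>
> **Input:** the observations, $K,\tau,\gamma,M$, and an accuracy $\epsilon\in(0,1]$.
>
> 1. Compute $R$ and $\widehat P$ by (10) with $\theta=\epsilon/(100\log_2N)$. Set $T=0$.
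> 2. While $\mathcal N(T)>1$, replace $T$ by a matrix $T'\in\{T+\widehat P^{[n]},\ T+I-\widehat P^{[n]}:n\in\mathbb Z_N\}$ with $1\le\mathcal N(T')\le\mathcal N(T)/2$. Report failure if none exists.
> 3. Let $h$ be a unit eigenvector for the smallest eigenvalue of $T$. Set $\tilde g=R^{-1}h$ and $\widehat\Omega=\{n:h^*\widehat P^{[-n]}h>1/2\}$.
> 4. If $\tau=0$, find $g_{\rm inv}\ne0$ such that every $g_{\rm inv}\circledast y_l$ vanishes outside $\widehat\Omega$.
>
> **Output:** $\widehat\Omega$, $\tilde g$ and, if $\tau=0$, $g_{\rm inv}$.

The algorithm takes $O(LN^4)$ arithmetic operations, counting an eigendecomposition as $O(N^3)$.

### 4.2 Recovery and Error Analysis

We first show that the linear system in Step 4 has only the desired solutions.

**Lemma 6.** *Let $\tau=0$ and $L\ge p$. Almost surely, the only vectors $s$ for which every $s\circledast x_l$ vanishes outside $\Omega$ are the multiples of $e_0$.*

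*Proof.* The vector $e_0$ is always a solution. The minors of the linear system are polynomials in the inputs. It thus suffices to exhibit inputs supported in $\Omega$ for which the system has rank $N-1$.

Take $x_l=e_{n_l}$ with $n_l$ independent and uniform in $\Omega$. The solutions are the vectors supported on $\{d:d+n_l\in\Omega\text{ for all }l\}$. The expected number of nonzero $d$ in this set is at most $N(1-\gamma)^p<1$. Some choice of the $n_l$ therefore leaves only $d=0$. $\square$

**Theorem 2.** *Let $\Omega$ be non-uniform, let $G$ be invertible, and suppose that*
$$L\ge C_0\,\epsilon^{-2}\Lambda^2\gamma^{-2}\big(\sqrt{\gamma M}+\log N\big)\log^4N. \tag{11}$$
*With probability at least $1-N^{-10}$, there are $o\in\mathbb Z_N$ and $c\in\mathbb C$ with $|c|=1$ such that*
$$\widehat\Omega=\Omega-o,\qquad\|G^{-1}\tilde g-ce_o\|_2\le\epsilon.$$
*If $\tau=0$, then in addition $g_{\rm inv}\circledast g$ is a nonzero multiple of $e_{-o}$. The filter and all inputs are then recovered exactly, up to scaling and shift.*

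*Proof.* Step 1 uses $m+m(4p+1)\ell$ channels, which (11) provides. We work on the event of Theorem 1 and put $\epsilon'=6\theta\log_2N=0.06\epsilon$.

Since $U$ commutes with $S$, we have $\|\widehat P^{[n]}-UP^{[n]}U^*\|\le6\theta$ for all $n$. Each pass through Step 2 at least halves $\mathcal N(T)$. Every candidate examined is therefore a sum of at most $\log_2N$ matrices of the form $\widehat P^{[n]}$ or $I-\widehat P^{[n]}$. Such a sum $T$ satisfies
$$\|T-U\operatorname{diag}(a)U^*\|\le\epsilon',$$
where $a$ is the corresponding sum of indicator vectors. The entries of $a$ are nonnegative integers. By Weyl's inequality, $\mathcal N(T)$ is the number of zeros of $a$.

Suppose $a$ has two distinct zeros $i,j$. Since $\Omega$ is non-uniform, $1_\Omega(i-n)\ne1_\Omega(j-n)$ for some $n$. The two candidates for this $n$ split the zero set into two nonempty parts, and the smaller part is admissible. Step 2 thus never fails, and it ends with a single zero $o$.

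The smallest eigenvalue of the final $T$ has modulus at most $\epsilon'$. With $h'=U^*h$, this gives $\|\operatorname{diag}(a)h'\|_2\le2\epsilon'$. Hence
$$\sum_{i\ne o}|h_i'|^2\le4\epsilon'^2,\qquad\|h'-ce_o\|_2\le3\epsilon'\quad\text{for }c=h'_o/|h'_o|.$$
It follows that $|h^*\widehat P^{[-n]}h-1_\Omega(o+n)|\le4\epsilon'^2+\epsilon'<1/2$, so $\widehat\Omega=\Omega-o$. Also $G^{-1}\tilde g=C^{-1}h'$, which is within $\theta+3\epsilon'\le\epsilon$ of $ce_o$.

If $\tau=0$, the condition in Step 4 says that $s=S^o(g_{\rm inv}\circledast g)$ solves the system of Lemma 6. This proves the last claim. $\square$

Every non-uniform support has $\gamma\ge1/K$ and $M\le K$. So $O(K^2\log^5N)$ noiseless channels suffice even for the worst support, and $\sqrt K\,\mathrm{polylog}\,N$ suffice whenever $\gamma$ is bounded below. Typical supports need far fewer.

**Corollary 1.** *Let $1\le K\le N/2$. For all but an $O(1/N)$ fraction of the supports of size $K$, and for every invertible filter, the conclusions of Theorem 2 hold if*
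$$L\ge C_0\,\epsilon^{-2}\Lambda^2\big(K/\sqrt N+\log N\big)\log^4N.$$
*For exact noiseless recovery one may take $\epsilon=\Lambda=1$.*

*Proof.* Run Algorithm 1 with the bounds on $\gamma$ and $M$ from Lemma 2. $\square$

## 5 A Matching Low-Degree Lower Bound

Polynomials of low degree capture many of the best known algorithms for estimation problems, including a wide range of spectral methods. Their failure is a standard form of evidence for computational hardness [14].

In this section $\tau>0$, and $\Omega$ is uniformly random among the sets of size $K\ge\sqrt N$. The filter is independent of the inputs, and its Fourier coefficients $z_k=\hat g_k$ are independent and uniform on the unit circle. In particular, $\kappa=1$.

Let $Y\in\mathbb C^{N\times L}$ have columns $\hat y_l/\sqrt K$. Given $z$ and $\Omega$, these columns are i.i.d. $\mathcal{CN}(0,\Lambda I+\mathcal E)$, where
$$\mathcal E_{(k,k')}=z_k\overline{z_{k'}}\,\varphi(k-k'),\qquad\varphi(a)=\frac1K\sum_{n\in\Omega}e^{-2\pi\mathrm ian/N}-\delta_a.$$
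For $\chi\in\mathbb Z^N$, let $z^\chi=\prod_kz_k^{\chi_k}$. Let $c_t(\chi)$ be the array of joint cumulants
$$\operatorname{cum}\big(z^\chi,\mathcal E_{\iota_1},\dots,\mathcal E_{\iota_t}\big),\qquad\iota_1,\dots,\iota_t\in\mathbb Z_N^2.$$

**Lemma 7.** *For every polynomial $f$ of degree at most $\Delta$ in $(Y,\overline Y)$,*
$$|\mathbb Ez^\chi f|^2\le\mathbb E|f|^2\sum_{0\le t\le\Delta/2}(L\,\mathrm{snr}^2)^t\,\|c_t(\chi)\|_2^2.$$

*Proof.* Let $\mathcal D_{(k,k')}=\sum_l\partial_{kl}\bar\partial_{k'l}$, where $\partial,\bar\partial$ are the Wirtinger derivatives in the entries of $Y$. By Wick's formula, $\mathbb E[f\mid z,\Omega]$ is the value at $0$ of $\exp\big(\sum_\iota(\Lambda I+\mathcal E)_\iota\mathcal D_\iota\big)f$. This is a polynomial $F(\mathcal E)$ of degree at most $\Delta/2$. Differentiating $F$ in $\mathcal E_\iota$ amounts to replacing $f$ by $\mathcal D_\iota f$.

Apply the moment–cumulant formula to $z^\chi$ times each monomial of $F$, and group the partitions by the block containing $z^\chi$. This gives
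$$\mathbb Ez^\chi f=\sum_{t\le\Delta/2}\frac1{t!}\sum_{\iota_1,\dots,\iota_t}c_t(\chi)_{\iota_1\dots\iota_t}\;\mathbb E[\mathcal D_{\iota_1}\cdots\mathcal D_{\iota_t}f].$$
Let $\mathcal T_t=\mathbb E[\partial^t\bar\partial^tf]$, an array indexed by ordered tuples. By Cauchy–Schwarz over the $L^t$ channel labels,
$$|\mathbb Ez^\chi f|\le\sum_{t\le\Delta/2}\|c_t(\chi)\|_2\,L^{t/2}\,\frac{\|\mathcal T_t\|_2}{t!}. \tag{12}$$

We can write $Y=X+\mathrm{snr}^{-1/2}\,\Xi$, where $X$ is the noiseless part and $\Xi$ is a standard complex Gaussian matrix independent of $X$. Let $f_0(\Xi)=\mathbb E[f\mid\Xi]$. Jensen's inequality and Parseval's identity for complex Hermite polynomials give
$$\mathbb E|f|^2\ge\mathbb E|f_0|^2=\sum_{s,t}\frac{\|\mathbb E\,\partial^s\bar\partial^tf_0\|_2^2}{s!\,t!}\ge\sum_t\mathrm{snr}^{-2t}\,\frac{\|\mathcal T_t\|_2^2}{(t!)^2}.$$
Applying Cauchy–Schwarz to (12) completes the proof. $\square$

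We next bound the cumulants of the support, and then those of $\mathcal E$.

**Lemma 8.** *The cumulant $\operatorname{cum}(\varphi(a_1),\dots,\varphi(a_j))$ vanishes unless $j\ge2$ and $\sum_ia_i=0$. Its modulus is at most $2j^jK^{1-j}$.*

*Proof.* Each $\varphi(a)$ is centered, and the law of $\Omega$ is shift invariant. This gives the first claim.

For $s\in\mathbb C^j$ with all $|s_i|\le1/j$, put $b_n=\exp(\sum_is_ie^{-2\pi\mathrm ia_in/N})$. Then $\operatorname{Re}b_n>0$ and $|b_n|\le e$. The expectation $\mathbb E\prod_{n\in\Omega}b_n$ is a positive multiple of the $(N-K)$-th derivative of $\prod_n(x+b_n)$ at $x=0$. It is nonzero by the Gauss–Lucas theorem.

Its logarithm $\Psi(s)$ is therefore analytic near this polydisc, with $\Psi(0)=0$ and $\operatorname{Re}\Psi\le K$. On the torus $|s_i|=1/j$, the function $K-\operatorname{Re}\Psi$ is nonnegative with mean $K$, so its Fourier coefficients have modulus at most $K$. Hence the coefficient of $s_1\cdots s_j$ in $\Psi$ has modulus at most $2Kj^j$. For $j\ge2$, this coefficient is $K^j$ times the cumulant. $\square$

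**Lemma 9.** *If $\chi\ne0$, then $c_0(\chi)=0$, $c_1(\chi)=0$, and for $t\ge2$,*
$$\|c_t(\chi)\|_2^2\le(3t)^{18t}\big(\sqrt N/K\big)^t.$$

*Proof.* Each nonzero term of the cumulant expansion corresponds to a flow on a graph, and we count these flows. The details are in Section C. $\square$

**Theorem 3.** *Let $\Delta\ge1$ and suppose that*
$$\eta:=(2\Delta)^{18}\,L\,\mathrm{snr}^2\,\frac{\sqrt N}K\le\frac12.$$
*For every square-integrable function $\Phi$ of the filter, and every polynomial $f$ of degree at most $\Delta$ in the real and imaginary parts of the observations,*
$$\mathbb E|f-\Phi(g)|^2\ge(1-2\eta^2)\operatorname{Var}\Phi(g).$$
*If each channel instead has its own independent uniformly random support of size $K$, the same holds with $\sqrt L$ in place of $L$ in $\eta$.*

*Proof.* Write $f=\sum_\chi f_\chi$. Here $f_\chi$ collects the monomials whose degree in row $k$ of $Y$, minus their degree in row $k$ of $\overline Y$, equals $\chi_k$ for every $k$. We have $Y=\operatorname{diag}(z)Y^0$ with $Y^0$ independent of $z$, so $f_\chi(Y)=z^\chi f_\chi(Y^0)$. The $f_\chi$ are thus pairwise orthogonal, and
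$$\mathbb E[f\mid z]=\sum_\chi z^\chi\,\mathbb E[z^{-\chi}f_\chi].$$
Lemmas 7 and 9 give
$$\operatorname{Var}\mathbb E[f\mid z]=\sum_{\chi\ne0}|\mathbb Ez^{-\chi}f_\chi|^2\le\Big(\sum_{t\ge2}\eta^t\Big)\sum_{\chi\ne0}\mathbb E|f_\chi|^2\le2\eta^2\operatorname{Var}f.$$
Hence $|\operatorname{Cov}(f,\Phi)|^2\le2\eta^2\operatorname{Var}f\operatorname{Var}\Phi$. The claim follows from $\mathbb E|f-\Phi|^2\ge\operatorname{Var}f+\operatorname{Var}\Phi-2|\operatorname{Cov}(f,\Phi)|$.

For independent supports, each channel has its own $\mathcal E$. Use indices $\iota=(k,k',l)$ and operators $\mathcal D_\iota=\partial_{kl}\bar\partial_{k'l}$. The factor $L^t$ in Lemma 7 then disappears. In Section C, the label $l$ must be constant on each of the at most $t/2$ support blocks. The bound of Lemma 9 is therefore multiplied by at most $L^{t/2}$, and the rest of the proof is unchanged. $\square$

Combining Corollary 1 and Theorem 3 locates the threshold.

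**Corollary 2.** *Let $\sqrt N\le K\le N/2$, $K/N\le\mathrm{snr}\le1$ and $L_*=\mathrm{snr}^{-2}K/\sqrt N$. Fix $c>0$. Under the prior of this section, as $N\to\infty$:*

1. *If $L\ge C_0\epsilon^{-2}L_*\log^5N$, Algorithm 1 recovers the support exactly and the filter to accuracy $\epsilon$, up to the trivial ambiguities, with probability $1-O(1/N)$.*
2. *If $L\le N^{-c}L_*$, every polynomial of degree at most $N^{c/20}$ estimates every $\Phi(g)$ with mean squared error at least $(1-o(1))\operatorname{Var}\Phi(g)$.*
3. *With independent supports, the conclusion of part 2 holds for all $L\le N^{-2c}L_*^2$.*

*Proof.* Part 1 is Corollary 1, since $\tau\le1$ and $\Lambda\le2/\mathrm{snr}$. In parts 2 and 3, $\eta\le2^{18}N^{-c/10}$. $\square$

The lower bound is not caused by the ambiguities. The functions $z_{k-1}\bar z_k^{\,2}z_{k+1}$ have unit variance and are invariant under shifts and global phase. On the event in part 1, Parseval's identity shows that the Fourier phases of $\tilde g$ estimate them with squared error $O(\epsilon^2)$ on average over $k$. In part 2, the mean squared error for each of them is at least $1-o(1)$.

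## 6 Conclusion

For every invertible filter and almost every support with $K\le N/2$, jointly sparse blind deconvolution is solvable exactly in polynomial time from $(1+K/\sqrt N)\,\mathrm{polylog}\,N$ channels. At any fixed signal-to-noise ratio and for $K\ge\sqrt N$, low-degree polynomials need $K/\sqrt N$ channels with a common support and $K^2/N$ with independent supports, up to factors $N^{o(1)}$.

The lower bound concerns a restricted class of estimators and requires $\tau>0$. It does not exclude a better algorithm that relies on exact zeros. We have not optimized the logarithms or the dependence on $\gamma$. White measurement noise with a non-flat filter, and supports off the grid, are not covered.

# Supplementary Material

## A Proof of Lemma 2

Fix $d\ne0$. Put $b_n=1_\Omega(n)$ and $\bar r=K^2/N$. For $s\ge0$,
$$e^{sr(d)}=\prod_n\big(1+(e^s-1)b_nb_{n+d}\big)$$
is a polynomial in the $b_n$ with nonnegative coefficients. A product of $j$ distinct $b_n$ has mean at most $(K/N)^j$. For an upper bound we may therefore take the $b_n$ to be independent Bernoulli variables with mean $K/N$.

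The $N$ pairs $(n,n+d)$ form disjoint cycles, so they split into three matchings. Within a matching the factors are independent. Hölder's inequality gives $\mathbb Ee^{sr(d)}\le\exp(\bar r(e^{3s}-1)/3)$. Taking $e^{3s}=t/\bar r$ for $t\ge\bar r$ yields
$$\mathbb P[r(d)\ge t]\le\exp\Big(-\tfrac13\big(t\log(t/\bar r)-t+\bar r\big)\Big).$$
For $t=8\bar r+6\log N$, this is at most $N^{-2}$. A union bound and Lemma 1 give the claim on $M$.

For $t=3K/4$, the bound is at most $\exp(-cK\log(N/K))$ with an absolute $c>0$, because $K/N\le1/2$. There is an absolute $K_0$ such that this is at most $N^{-2}$ for $K\ge K_0$ and large $N$. A union bound then gives $\gamma\ge1/4$. For $K<K_0$, all nonzero differences of elements of $\Omega$ are distinct with probability $1-O(1/N)$, in which case $\gamma\ge1/2$. $\square$

## B Proof of Proposition 1

By Lemma 4, $\mathbb EB_t=\mathbb ED_t=P$. By independence, $\mathbb EH_t$ evolves by the map (4), which fixes $\mathbb EH_0=\operatorname{diag}(v)$.

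By (7), the matrices $\mathbb EH_pH_p^*$ and $\mathbb EH_p^*H_p$ are diagonal. Their entries are the row sums and the column sums of $V_p$. We show that these are at most $10$.

**An invariant form of upper bound.** Let $Q_1(i,j)=v_i\delta_{i-j}$ and $Q_2(i,j)=v_iv_j$. We construct functions $\xi_t,\zeta_t\ge0$ on $\mathbb Z_N^2$ such that, entrywise,
$$V_t\le\xi_t\circledast Q_1+\zeta_t\circledast Q_2. \tag{13}$$
Denote marginals by the superscripts $(1)$ and $(2)$, and put
$$\alpha_t=\|\xi_t\|_1,\qquad\beta_t=\|\zeta_t\|_1,\qquad\sigma_t=\Lambda K\max_{k=1,2}\|\zeta_t^{(k)}\circledast v\|_\infty.$$
Under (13), every row and column sum of $V_t$ is at most $2\alpha_t+\sigma_t$.

Since $V_0(i,j)=v_i^2\delta_{i-j}+v_iv_j/\ell$, we take $\xi_0$ and $\zeta_0$ to be masses $2$ and $1/\ell$ at the origin. Then $\alpha_0=2$, $\beta_0\le0.01$ and $\sigma_0\le N$.

Assume (13) at step $t$. The factor $r(i-j)^2/K^2$ is at most $1$, so it does not increase a translate of $Q_1$. It is also at most $1-\gamma+\gamma\delta_{i-j}$, so
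$$\frac{r(i-j)^2}{K^2}\,Q_2(i-a,j-b)\le(1-\gamma)Q_2(i-a,j-b)+2\gamma\,Q_1(i-a,j-a).$$
The last term of (9) equals $\operatorname{diag}(\mu_t)\circledast Q_2$. Hence (13) holds at step $t+1$ with
$$\xi_{t+1}=\xi_t+J\circledast\xi_t+2\gamma\operatorname{diag}(\zeta_t^{(1)}),\qquad\zeta_{t+1}=(1-\gamma)\zeta_t+J\circledast\zeta_t+\operatorname{diag}(\mu_t). \tag{14}$$

**Bounds on $\mu_t$.** We have $\|\omega\|_1\le1.02$, $\|u\|_\infty\le3$ and $\sum_iu_{i-n}v_{i-a}=q(n-a)$. Therefore
$$\sum_{i,j}u_{i-n}u_{j-n}Q_1(i-a,j-b)\le3q(n-a),$$
$$\sum_{i,j}u_{i-n}u_{j-n}Q_2(i-a,j-b)=q(n-a)q(n-b)\le\tfrac12\big(q(n-a)^2+q(n-b)^2\big).$$
Writing $q^2$ for the pointwise square, (13) gives
$$\mu_t\le\frac1{K^2\ell^2}\Big[3\,\xi_t^{(1)}\circledast q+\tfrac12\big(\zeta_t^{(1)}+\zeta_t^{(2)}\big)\circledast q^2\Big].$$
By Lemma 1 and Young's inequality,
$$\|q\|_1\le1.02\Lambda^2K^2,\qquad\|q\circledast v\|_\infty\le1.02\Lambda^3KM,\qquad\|q^2\|_1\le1.05\Lambda^4K^2M.$$
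Recalling that $\rho=\Lambda^2/\ell$ and $\Lambda\ge1$, we obtain
$$\|\mu_t\|_1\le4\rho^2\alpha_t+2\rho^2M\beta_t,\qquad\Lambda K\|\mu_t\circledast v\|_\infty\le4\rho^2M\alpha_t+2\rho^2M\sigma_t. \tag{15}$$

**The scalar recursion.** The choice of $\ell$ gives $\rho\le1/(100p)\le\gamma/100$ and $\rho^2M\le\gamma/10^4$. Thus $11\rho+2\rho^2M\le\gamma/2$ and $4\rho^2M\le\gamma/2$. From (14), (15) and $\|J\|_1\le11\rho$,
$$\begin{aligned}
\alpha_{t+1}&\le(1+11\rho)\alpha_t+2\gamma\beta_t,\\
\beta_{t+1}&\le(1-\gamma/2)\beta_t+4\rho^2\alpha_t,\\
\sigma_{t+1}&\le(1-\gamma/2)\sigma_t+(\gamma/2)\alpha_t.
\end{aligned}$$
The first two inequalities give $\alpha_{t+1}+4\beta_{t+1}\le(1+12\rho)(\alpha_t+4\beta_t)$. Hence $\alpha_t\le2.04\,e^{0.12}\le3$ for all $t\le p$. The third then gives $\sigma_p\le Ne^{-\gamma p/2}+3\le4$. Therefore $2\alpha_p+\sigma_p\le10$. $\square$

## C Proof of Lemma 9

We have $c_0(\chi)=\mathbb Ez^\chi=0$. Let $t\ge1$ and write $\iota_i=(k_i,k_i')$.

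We use the Leonov–Shiryaev formula [15] for a joint cumulant of products. It is a sum over those partitions of the individual factors whose blocks link all the products into one connected system. Each such partition contributes the product of the cumulants of its blocks. We regard $z^\chi$ as a single factor, and $\mathcal E_{\iota_i}$ as the three factors $z_{k_i}$, $\overline{z_{k_i'}}$ and $\varphi(k_i-k_i')$.

**Nonzero terms.** A cumulant vanishes if its arguments split into two independent families. A contributing partition thus consists of a partition of the $2t+1$ phase factors and a partition of the $t$ support factors. There are at most $(2t+1)^{2t+1}t^t$ such pairs. Fix one, with $s$ support blocks, and call the block containing $z^\chi$ the *root*. By Lemma 8, independence and rotation invariance of the $z_k$, its contribution vanishes unless the following conditions hold.

1. Each support block has at least two elements, and $\sum(k_i-k_i')=0$ over the block. In particular $s\le t/2$, and $c_1(\chi)=0$.
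2. In each phase block other than the root, all factors have the same frequency, and exactly half are conjugated.
3. The product of the factors in the root is identically $1$, and all their frequencies lie in $\operatorname{supp}\chi$. In particular $|\operatorname{supp}\chi|\le2t$.

A cumulant of $j$ variables of modulus one is at most $j^j$ in modulus, by the moment–cumulant formula. With Lemma 8, the contribution to each entry of $c_t(\chi)$ has modulus at most
$$(2t+1)^{2t+1}(2t)^tK^{s-t}. \tag{16}$$

**A graph.** Take the $s$ support blocks as vertices. To the vertex containing the $i$-th support factor, attach an outgoing half-edge $z_{k_i}$ and an incoming half-edge $\overline{z_{k_i'}}$. Call the half-edges in the root *loose*, and let $a$ be their number. In every other phase block, match outgoing with incoming half-edges. This produces $t-a/2$ directed edges. Choose the matchings to minimize the number $b$ of connected components. This choice depends only on the partition.

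Every component has a loose half-edge. Suppose one does not. Since the partition links all products to $z^\chi$, some non-root phase block contains an edge of this component and an edge of another. All degrees in the first component are even, so its edge is not a bridge. Exchanging the heads of the two edges therefore merges the two components, contradicting minimality.

Each vertex has an even number of half-edges, so each component has an even number of loose ones. Hence $b\le a/2$.

**Counting frequencies.** By condition 3, the loose frequencies can be chosen in at most $(2t)^{2t}$ ways. By condition 2, each edge carries one frequency. Condition 1 is a conservation law at each vertex, so the frequencies on a spanning forest are determined by all the others. The number of edges outside a spanning forest is
$$(t-a/2)-(s-b)\le t-s.$$
The partition therefore contributes to at most $(2t)^{2t}N^{t-s}$ entries.

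By (16), its contribution has $\ell_2$ norm at most $(2t+1)^{2t+1}(2t)^{2t}(\sqrt N/K)^{t-s}$. Since $t-s\ge t/2$ and $K\ge\sqrt N$, summing over the partitions gives
$$\|c_t(\chi)\|_2\le(2t+1)^{4t+2}\,t^t\,(2t)^{2t}\big(\sqrt N/K\big)^{t/2}\le(3t)^{9t}\big(\sqrt N/K\big)^{t/2}.\qquad\square$$
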